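# The Number of Loops Needed to Account for Similarity Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When similarity judgments cannot be fitted by an additive tree, a natural next model is a weighted network with loops. We ask how many loops the judgments can demand, if only rank orders matter and the network may contain nodes that are not stimuli. For $n$ stimuli with unequal dis-similarities, the answer is exactly $\lfloor (n-2)^2/4\rfloor$. It is the same whether one fits the triadic judgments alone or the ranking of all pairs. The lower bound extends the "tent" condition of Victor, Aguilar and Waraich from the four-cycle to every triangle-free graph of minimum degree at least two. The upper bound is an explicit construction. We also show that the worst-case genus of the network is $(1/16+o(1))n^2$, and that six stimuli, but not five, can exclude all planar networks. Finally, we determine the trade-off between loops and accuracy up to a constant factor, and show that data passing every tent test can still require nearly quadratically many loops.

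**Keywords:** perceptual spaces; triads; additive trees; network models; cycle rank; genus.

## 1 Introduction

Graphs are a long-standing alternative to spatial models of perceptual and semantic domains. Stimuli are placed at nodes, and dis-similarity is explained by the length of a shortest path. The additive tree, or addtree [19], allows unobserved branch points but no loops. Network scaling methods [14, 15, 20] allow loops, but take the stimuli themselves as the nodes. If both are allowed, the number of independent loops grades the models between a tree and an unrestricted metric, much as dimension does in multidimensional scaling.

Victor, Aguilar and Waraich [22] showed that an addtree can be rejected from triadic judgments on four stimuli, a "tent," with no assumption about how distances are converted to choice probabilities beyond their order. They suggested that more elaborate conditions might reject graphs with richer cycle structure, or planar graphs. This raises a question about the reach of all such conditions: *how many loops can ordinal judgments on $n$ stimuli force?*

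Our first result is the exact answer, $\lfloor (n-2)^2/4\rfloor$. This is about half of what is needed when every node must be a stimulus. A direct generalization of the tent forces this many loops, and no ordinal argument can force more.

The second result concerns the surface on which the network can be drawn. In the worst case it needs $(1/16+o(1))n^2$ handles.

The third result shows that large networks are the rule. To reproduce all but a fraction $\varepsilon$ of the triads, for $1/n\le\varepsilon\le1/4$, on the order of $n^2\log(1/\varepsilon)/\log n$ loops always suffice and are almost always necessary.

Section 2 sets out the framework and the worst-case results. Section 3 analyzes two random models of data. The Discussion covers earlier work, experimental design and open issues. The appendices treat handles and ties.

## 2 Theory

### Overview, key terms, and preliminaries

Let $S$ be a set of $n\ge4$ stimuli with a symmetric dis-similarity $D$. Except in Appendix B, its $\binom n2$ values are assumed unequal. A *triad* $(r;x,y)$ asks which of $x$ and $y$ is more similar to $r$; we count it and its mirror $(r;y,x)$ once. As in [22], the probability $R(r;x,y)$ of choosing $x$ exceeds $\frac12$ exactly when $D(r,x)<D(r,y)$.

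A *network* $N$ is a finite connected graph whose nodes include $S$ and whose links have positive lengths. Parallel links are allowed, and nodes outside $S$ are *latent*. The shortest-path distance is $d_N$. The *number of loops* is the cycle rank,
$$\beta(N)=\#\text{links}-\#\text{nodes}+1,$$
so addtrees are the networks with $\beta=0$. The *genus* of $N$ is the least number of handles that must be added to a sphere to draw $N$ without crossings. A *minor* of $N$ is a graph obtained by deletions and by contracting links. Passing to a connected minor increases neither quantity.

A network *reproduces* a triad if $d_N(r,x)-d_N(r,y)$ has the same sign as $D(r,x)-D(r,y)$. Following [22], it is *pointwise compatible* with $D$ if it reproduces every triad, and *setwise compatible* if $d_N$ is a strictly increasing function of $D$. The least numbers of loops in such networks are denoted
$$L_{\rm pt}(D)\le L_{\rm set}(D).$$
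The least genera are denoted $G_{\rm pt}(D)\le G_{\rm set}(D)$.

A network is *generic* if its link lengths are linearly independent over the rationals. Distinct paths then have distinct lengths, so shortest paths are unique and distances between stimuli are unequal. A small perturbation makes any network generic while preserving all strict inequalities among its distances. Lower bounds therefore need only consider generic networks. Logarithms are natural.

### Choice probabilities that force a minor

Call two disjoint pairs of stimuli *separated* if they can be labeled $\{u,v\}$ and $\{x,y\}$ so that
$$R(u;v,x)>\tfrac12\quad\text{and}\quad R(y;x,v)>\tfrac12. \tag{2.1}$$

**Proposition 1 (necessary ordinal conditions for a network).** *Let $H$ be a triangle-free graph on some of the stimuli, with all degrees at least two. If every two disjoint edges of $H$ are separated, then $H$ is a minor of every pointwise compatible network.*

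*Proof.* Take $N$ generic, and let $P_e$ be the shortest path between the ends of an edge $e$ of $H$. For disjoint edges labeled as in (2.1), compatibility gives
$$d_N(u,v)+d_N(x,y)<d_N(u,x)+d_N(v,y). \tag{2.2}$$
If $P_{uv}$ and $P_{xy}$ shared a node, routing from $u$ to $x$ and from $v$ to $y$ through that node would contradict (2.2). So disjoint edges have node-disjoint paths.

Hence, for any node $w$, the edges $e$ with $w\in P_e$ meet pairwise. If there are at least two of them, they have a unique common end, because $H$ has no triangle. Let $B_a$ be the set of nodes that lie on at least two of the paths and for which this common end is $a$. These sets are disjoint, and $a\in B_a$ because $a$ has degree at least two.

Each $B_a$ is connected. Indeed, if $w$ lies on $P_{ab}$ and $P_{ac}$ with $b\ne c$, uniqueness of shortest paths makes them coincide between $a$ and $w$. That whole segment lies in $B_a$.

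Finally, $P_{ab}$ starts in $B_a$, ends in $B_b$, and meets no other $B_c$. It therefore has a segment from $B_a$ to $B_b$ whose interior nodes belong to none of these sets, and hence to no other $P_e$. Contracting each $B_a$ to a node, and each such segment to a link, yields $H$. ∎

**Remark 1.** The strict case of the tent condition [22, Proposition 3] says that $D(z,c)$ exceeds $D(z,a)$ and $D(z,b)$, while $D(a,b)$ exceeds $D(a,c)$ and $D(b,c)$. These inequalities separate the opposite edges of the four-cycle $z,a,c,b$. Thus Proposition 1 recovers the conclusion that such a tent forces a loop.

### A network for every rank order

We assemble networks from trees. Fix a metric $d$ on $S$. A network on a subset of $S$ is *safe* if none of its distances between stimuli is smaller than the corresponding value of $d$. It is *exact* on a pair if the two agree.

**Lemma 1 (gluing).** *Suppose that safe trees on stimulus sets $X_1,\dots,X_t$ are given, and that every pair in $S$ is exact in at least one of them. Identifying the copies of each stimulus gives a network with $d_N=d$ on $S$ and*
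$$\beta(N)=\sum_j\bigl(|X_j|-1\bigr)-n+1. \tag{2.3}$$

*Proof.* Cut a path between two stimuli at every stimulus it visits. Each segment lies in a single tree, so safety and the triangle inequality give $d_N\ge d$. Exactness gives the reverse inequality. In the $j$-th tree, links outnumber latent nodes by $|X_j|-1$, which gives (2.3). ∎

For stimuli $u,v$ and a set $Y$ of other stimuli, define the *comb* $C(u,v;Y)$ as follows. Its *spine* is a path of length $d(u,v)$ from $u$ to $v$. Each $x\in Y$ is joined by a link of length $h(x)$ to the point of the spine at distance $p(x)$ from $u$, where
$$p(x)=\frac{d(u,v)+d(u,x)-d(v,x)}2,\qquad h(x)=\frac{d(u,x)+d(v,x)-d(u,v)}2. \tag{2.4}$$
When the triangle inequalities are strict, $0<p(x)<d(u,v)$ and $h(x)>0$.

**Lemma 2 (combs).** *The comb is exact on each of its pairs that contains $u$ or $v$. It is safe if and only if, for all distinct $x,y\in Y$,*
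$$d(u,v)+d(x,y)\le\max\{d(u,x)+d(v,y),\ d(u,y)+d(v,x)\}. \tag{2.5}$$

*Proof.* We have $p(x)+h(x)=d(u,x)$ and $d(u,v)-p(x)+h(x)=d(v,x)$. The distance from $x$ to $y$ in the comb is $h(x)+h(y)+|p(x)-p(y)|$. This equals the right side of (2.5) minus $d(u,v)$. ∎

Inequality (2.5) is one part of the four-point condition for trees. A monotonic transformation cannot in general enforce the whole condition. It can, however, enforce the part in which $\{u,v\}$ is the closest of the six pairs, and it can do so for all quadruples at once.

**Proposition 2 (a sufficient number of loops).** *Assign the distance $1-2^{-k}$ to the pair with the $k$-th smallest dis-similarity. These distances are realized by a network with $\lfloor (n-2)^2/4\rfloor$ loops.*

*Proof.* The assigned distances $d$ lie in $[\frac12,1)$, so all triangle inequalities are strict. Put $W_0=S$. For $i=1,\dots,\lfloor n/2\rfloor$, let $\{u_i,v_i\}$ be the closest pair in $W_{i-1}$, and put $W_i=W_{i-1}\setminus\{u_i,v_i\}$.

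Suppose that $\{u_i,v_i\}$ has rank $k$, and let $x,y\in W_i$ be distinct. The pairs $\{u_i,x\}$ and $\{v_i,y\}$ both have rank at least $k+1$. Therefore
$$d(u_i,x)+d(v_i,y)\ \ge\ 2-2^{-k}\ =\ d(u_i,v_i)+1\ >\ d(u_i,v_i)+d(x,y).$$
By Lemma 2, the comb $C(u_i,v_i;W_i)$ is safe.

At most one stimulus is never used as the end of a spine. So every pair meets some $\{u_i,v_i\}$, and it is exact in the comb with the least such $i$. The combs have $n,n-2,n-4,\dots$ stimuli. By Lemma 1, their union realizes $d$ and has
$$(n-1)+(n-3)+\cdots-n+1=\lfloor n^2/4\rfloor-n+1=\lfloor (n-2)^2/4\rfloor$$
loops. ∎

### The worst case

**Proposition 3 (maximum number of loops).** *Over all dis-similarities on $n$ stimuli with unequal values,*
$$\max_D L_{\rm pt}(D)=\max_D L_{\rm set}(D)=\left\lfloor\frac{(n-2)^2}{4}\right\rfloor .$$

*Proof.* Proposition 2 bounds $L_{\rm set}$ from above. For the lower bound, divide $S$ into parts $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Make every dis-similarity between the parts smaller than every dis-similarity within a part. Then (2.1) holds for all distinct $u,x\in A$ and distinct $v,y\in B$. By Proposition 1, every pointwise compatible network has the complete bipartite graph $K_{|A|,|B|}$ as a minor. That graph has $\lfloor n^2/4\rfloor-n+1$ loops. ∎

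**Remark 2.** Latent nodes are essential. Let $\{z,a\}$ and $\{z,b\}$ be the two closest pairs, and let $\{a,b\}$ be the farthest. Consider a setwise compatible network without latent nodes. If some pair $\{x,y\}\ne\{a,b\}$ had no direct link, its shortest path would visit a third stimulus. This would give
$$d_N(x,y)\ge d_N(z,a)+d_N(z,b)\ge d_N(a,b),$$
a contradiction. So at least $\binom n2-1$ links, or $n(n-3)/2$ loops, are needed.

**Proposition 4 (planarity and maximum genus).** *Every dis-similarity on at most five stimuli is setwise compatible with a planar network. Some on six stimuli are not pointwise compatible with any planar network. As $n\to\infty$, both $\max_D G_{\rm pt}(D)$ and $\max_D G_{\rm set}(D)$ are*
$$\left(\tfrac1{16}+o(1)\right)n^2 .$$

*Proof.* For $n\le5$, Proposition 2 uses at most two loops. A nonplanar graph has a $K_{3,3}$ or $K_5$ minor, and so has at least four. For $n=6$, the example in Proposition 3 forces $K_{3,3}$.

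By Euler's formula, a connected simple bipartite graph of genus $g$ on $n\ge4$ nodes has at most $2n-4+4g$ edges. The same example therefore forces
$$g\ge\tfrac14\bigl(\lfloor n^2/4\rfloor-2n+4\bigr).$$
The matching upper bound requires rearranging the combs, and is proved in Appendix A. ∎

**Remark 3.** Contracting a perfect matching of $K_{t,t}$ gives a $K_t$ minor. Hence every family of networks that excludes a fixed minor can be rejected by finitely many triads.

## 3 Application to model datasets

### Methods

The example in Proposition 3 is highly structured. To treat other data, we count what a network with few loops can produce. The main step is that the number of shortest paths using each link determines the paths themselves. This idea goes back to Chow's treatment of threshold functions [5], and Cizma and Linial [6] use an argument of this kind to count systems of shortest paths.

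**Proposition 5 (number of rank orders).** *For an integer $0\le b\le n^2$, the generic networks with at most $b$ loops produce at most $n^{12(2n+3b)}$ rank orders of the pairs in $S$.*

*Proof.* Repeatedly delete latent nodes of degree one, suppress those of degree two by adding the two lengths, and delete any link from a node to itself. This preserves genericity and the distances on $S$, and adds no loops. The resulting numbers $V$ of nodes and $E$ of links satisfy
$$2E\ge3(V-n)+n,\qquad E\le V-1+b.$$
So both are at most $m=2n+3b\le4n^2$. There are at most $(m^2)^m$ choices for the underlying graph, with the stimuli labeled.

Fix the graph. The *load* of a link is the number of pairs of stimuli whose shortest path uses it, so there are at most $(n^2)^m$ load vectors. Suppose that two generic length assignments $\ell,\ell'$ have shortest paths $P_{xy},P'_{xy}$ with the same loads. Then
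$$\sum_{\{x,y\}}\ell(P'_{xy})=\sum_{\{x,y\}}\ell(P_{xy}).$$
Each term on the left is at least its counterpart on the right, with equality only if the paths coincide. Thus the loads determine all the paths.

Now fix the paths as well. Each distance is a linear form in at most $m$ lengths. The rank order is constant on each region cut out by the $J\le n^4/8$ hyperplanes on which two forms agree. There are at most $\sum_{i\le m}\binom Ji\le(J+1)^m\le(n^4/4)^m$ regions. The product of the three counts is at most $(4n^{10})^m\le n^{12m}$. ∎

### Results

#### Unstructured judgments and approximate fits

Let $L_\varepsilon(D)$ be the least number of loops in a network that reproduces at least a fraction $1-\varepsilon$ of the triads. Thus $L_0=L_{\rm pt}$.

**Proposition 6 (loops versus accuracy).** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $0\le\varepsilon\le\frac14$. Put $\lambda=\min\{\log(1/\varepsilon),\log n\}$.*

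1. *Every $D$ satisfies $L_\varepsilon(D)\le Cn^2\lambda/\log n$.*
2. *If the rank order of $D$ is uniformly random, then $L_\varepsilon(D)\ge cn^2\lambda/\log n$ with probability at least $1-e^{-cn^2}$.*

In particular, almost all rank orders need a number of loops proportional to $n^2$, even for pointwise compatibility.

*Proof of 1.* If $\varepsilon\le n^{-1/10}$, then $\lambda\ge\frac1{10}\log n$ and Proposition 2 suffices. Otherwise $\lambda=\log(1/\varepsilon)$, and we put
$$q=\lceil3/\varepsilon\rceil,\qquad s=\left\lfloor\frac{\log n}{4\lambda}\right\rfloor\ge\frac{\log n}{8\lambda}.$$
Since $q+1\le4/\varepsilon\le\varepsilon^{-2}$, we have $(q+1)^s\le\sqrt n$. For large $n$ we also have $qs\le\sqrt n$.

We first coarsen the data. Transform $D$ monotonically so that its values lie in $(2,3)$. For each reference $r$, divide the other stimuli, in order of dis-similarity from $r$, into $q$ consecutive *bins* whose sizes differ by at most one. Let $U_r(x)$ be the largest value of $D(r,\cdot)$ on the bin of $x$, and put
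$$D^*(r,x)=\min\{U_r(x),U_x(r)\}\ \ge\ D(r,x).$$
If $x$ is in an earlier bin of $r$ than $y$, then
$$D^*(r,x)\le U_r(x)<D(r,y)\le D^*(r,y). \tag{3.1}$$
For each pair, choose as its *owner* one member whose bin attains the minimum defining $D^*$. The pairs owned by a given stimulus take at most $q$ values of $D^*$.

We next build the network, using Lupanov's device of grouping the columns of a matrix by their pattern on a few rows [16]. Divide $S$ into $q$ *groups* whose sizes differ by at most one. Divide each group into *batches* of size $s$, with possibly one smaller batch.

For a batch $A$ and a group $Q$ not containing it, classify each $x\in Q$ by recording, for every $a\in A$, whether $a$ owns $\{a,x\}$ and, if so, the value $D^*(a,x)$. There are at most $(q+1)^s$ classes. For each class in which some $a\in A$ is an owner, add a latent hub. Join it to every $x$ in the class with length $1$, and to every such owner $a$ with length $D^*(a,x)-1$, which is constant over the class.

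Every link joins a stimulus to a hub and has length at least $1$. Two stimuli in different groups have exactly one two-link path, of length $D^*<3$. Any other path between them has length at least $4$. So the network is connected, and $d_N=D^*$ across groups.

By (3.1), a triad $(r;x,y)$ is reproduced unless $x$ is in the group of $r$, or $y$ is, or $x$ and $y$ share a bin of $r$. For a uniformly random triad, each event has probability at most $1/q$. The error is thus at most $3/q\le\varepsilon$.

There are at most $n/s+q\le2n/s$ batches, and each contributes at most $n+qs\sqrt n\le2n$ links. Hence $\beta\le4n^2/s\le32n^2\lambda/\log n$.

*Proof of 2.* Fix a rank order $d$, and suppose that it disagrees with $D$ on at most a fraction $\varepsilon$ of the triads. Consider partitions $S=P\cup Q$ with $|P|=\lfloor n/2\rfloor$ and $|Q|=t=\lceil n/2\rceil$. By averaging, one of them has error fraction at most $\varepsilon$ among the triads with reference in $P$ and both comparisons in $Q$.

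For a fixed partition, the rankings of $Q$ by $D(r,\cdot)$, for $r\in P$, are independent uniform permutations. The errors are their inversions relative to the rankings by $d(r,\cdot)$. A permutation of $t$ objects is determined by its inversion table, a list of $t$ non-negative integers whose sum is its number of inversions.

Put $M=|P|t\ge n^2/5$. The number of lists of $M$ non-negative integers with sum at most $T=\lfloor\varepsilon Mt/2\rfloor$ is
$$\binom{M+T}{M}\le\bigl(e(1+\varepsilon t/2)\bigr)^M.$$
There are $(t!)^{|P|}\ge(t/e)^M$ equally likely outcomes. So the probability of error fraction at most $\varepsilon$ for this partition is at most $\theta^M$, where
$$\theta=e^2\left(\frac1t+\frac\varepsilon2\right).$$
For $n\ge600$, both $\theta\le0.95$ and $\theta\le19e^{-\lambda}$ hold. Hence
$$\log(1/\theta)\ge\max\{0.05,\ \lambda-3\}\ge\lambda/100.$$

Sum over the partitions and over the orders counted in Proposition 5:
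$$\Pr\bigl(L_\varepsilon(D)\le b\bigr)\le2^n\,n^{24n+36b}\,e^{-n^2\lambda/500}.$$
Take $c=1/36000$ and $b=\lfloor cn^2\lambda/\log n\rfloor$. The right side is then at most $\exp(25n\log n-n^2\lambda/1000)$. Since $\lambda>1$, this is at most $e^{-cn^2}$ for large $n$. ∎

#### A jittered line

One might expect data with no violated tent to need few loops. They can need almost as many as the worst case.

**Proposition 7 (loops that tents do not detect).** *Let $S=\{1,\dots,n\}$ and $D(i,j)=|i-j|+\xi_{ij}$, where the $\xi_{ij}=\xi_{ji}$ are independent and uniform on $(0,\frac12)$. No tent satisfies the inequalities in Remark 1. Nevertheless, with probability tending to one,*
$$L_{\rm set}(D)\ge\frac{n^2}{100}\qquad\text{and}\qquad L_{\rm pt}(D)\ge\frac{n^2}{1000\log n}.$$

*Proof.* Among $i<j<k$, the largest dis-similarity is $D(i,k)$. For any other $z$,
$$|z-j|\le\max\{|z-i|,|z-k|\}-1.$$
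So $j$ is never the farthest of the three from $z$, and no tent is violated.

The rank order of $D$ is uniform over $\prod_{k=1}^{n-1}(n-k)!=n^{(1/2-o(1))n^2}$ possibilities. By Proposition 5, networks with at most $n^2/100$ loops produce at most $n^{(0.36+o(1))n^2}$ of them. This proves the setwise bound.

There are $\lfloor(n-1)^2/4\rfloor$ triads of the form $(r;r-k,r+k)$, and each is decided by the jitter alone. Each shares a compared pair with at most two others. So at least a third of them can be chosen to share none, and their outcomes are independent fair coins. A fixed rank order reproduces them all with probability at most $2^{-(1/12-o(1))n^2}$. Networks with at most $n^2/(1000\log n)$ loops produce at most $e^{(0.036+o(1))n^2}$ orders. Since $0.036<(\log2)/12$, the pointwise bound follows. ∎

## 4 Discussion

Propositions 1 and 2 meet at $\lfloor n^2/4\rfloor$, the largest number of edges in a triangle-free graph by Mantel's theorem. Separated pairs can force any complete bipartite graph into the network. Latent nodes and a single concave transformation of the ranks handle every rank order with no more loops than the largest of these graphs.

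### Comparisons to other methods

The closest earlier formulation is Klauer's ordinal network representation [15]. Pathfinder [20] and NETSCAL [14] also derive network structure from rank orders. These methods use the stimuli as nodes, and Remark 2 shows that this restriction doubles the worst case. Realization of numerical distances with latent nodes goes back to Hakimi and Yau [12], and reticulograms [17] add links to a fitted tree. We know of no earlier determination of the worst-case cycle rank or genus for ordinal data.

The observation that (2.2) keeps two shortest paths apart is standard. For recent work on intersecting paths and on planar realization of numerical distances, see [4, 7]. Removing two stimuli at a time in Proposition 2 parallels the induction of Erdős, Goodman and Pósa for covering a graph by edges and triangles [8]. Here the triangles on a common edge must share a single spine without creating shortcuts, and the transformation ensures that they do.

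The lower bound in Proposition 6 is a network analogue of counting bounds on the Euclidean dimension of ordinal embeddings [3]. Systems of shortest paths were counted in [6, 11].

The jittered line is a Robinson dis-similarity: its values increase away from the diagonal. Arrepol, Soto-Gomez and Thraves Caro [1] exhibited a Robinson dis-similarity that no tree fits pointwise, which in our notation means $L_{\rm pt}\ge1$. Proposition 7 raises this to order $n^2/\log n$. It also shows how far the transformations constructed for individual quadruples in [22, Proposition 4] can be from a global one.

### Experimental design

By Proposition 3, the least number of stimuli with which strict ordinal judgments can exclude all networks with at most $k$ loops is exactly
$$2+\left\lceil2\sqrt{k+1}\,\right\rceil .$$
For $k=0,1,2,3,4,5$, this is $4,5,6,6,7,7$. The tent is the first member of this sequence. Once a graph $H$ and the labelings in (2.1) are chosen, the hypothesis of Proposition 1 is a conjunction of sign conditions on choice probabilities. Its posterior probability can therefore be computed with the independent priors of [22].

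### Limitations and caveats

Proposition 2 is optimal in the worst case, but it does not minimize the loops for each dataset. Even deciding whether $L_{\rm pt}=0$ is NP-complete [21]. The construction uses exponentially small differences between distances, so it does not address models that prescribe a noise scale. The constants in Propositions 6 and 7 have not been optimized.

### Variations, extensions and open issues

If tied dis-similarities may be ordered arbitrarily, Proposition 2 applies after breaking the ties. If ties, or numerical distances, must be preserved, Appendix B gives $\frac3{10}n^2+O(n)$ loops. We do not know whether $\frac3{10}$ can be lowered to $\frac14$. In (2.3), a piece with $i$ stimuli costs $i-1$. The same cost appears in a conjecture of Erdős on clique decompositions, which was recently proved asymptotically [2]. The leading constant for the loops needed by a random rank order is also undetermined.

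## Appendix A: Drawing the Network on a Surface

Here we prove the upper bound in Proposition 4. We keep $d,u_i,v_i,W_i$ from the proof of Proposition 2. Each $W_i$ may be divided into subsets $Y$, with a separate comb $C(u_i,v_i;Y)$ for each. These combs are safe, and together they still realize $d$. We choose the subsets so that many combs fit on one surface. Fix an even integer $k\ge4$.

**A drawing of $K_{k,k}$.** We use the quadrilateral embedding due to Ringel [18]. Label the nodes $a_i,b_j$, with indices modulo $k$. For each $(i,j)$ with $i+j$ even, attach a face along the cycle $a_i,b_j,a_{i+1},b_{j+1}$. Orient it in this order if $i$ is even, and in reverse if $i$ is odd.

Every edge lies in two faces, which traverse it in opposite directions. Around each $a_i$, the faces form a single cycle, with neighbors in the cyclic order $b_1,\dots,b_k$ or its reverse. The analogous statement holds at each $b_j$. So this is a closed orientable surface. It has $2k$ nodes, $k^2$ edges and $k^2/2$ faces, and hence genus $(k-2)^2/4$.

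**Blocks.** Let $p_i$ be the position function (2.4) for the $i$-th spine. Its values on $W_i$ are distinct, because a signed sum of four distinct powers of two is nonzero.

A *block* consists of a set $I$ of $k$ indices and a list $Y=(y_1,\dots,y_k)$ of distinct stimuli in $\bigcap_{i\in I}W_i$, such that every $p_i$ with $i\in I$ is monotone along the list. In the drawing above, put $y_j$ at $b_j$, and replace the $k$ nodes $a_i$ by the $k$ spines, each inside a small disk. Monotonicity lets the links attach to each spine without crossings. So the $k$ combs of a block, glued along $Y$, have genus at most $(k-2)^2/4$. They contain $3k$ stimuli.

**Blocks cover almost everything.** By the Erdős–Szekeres theorem [9], a sequence of $\ell^2$ distinct numbers has a monotone subsequence of length $\ell$. Apply this $k$ times. For any $I$ of size $k$, every set of $K=k^{2^k}$ stimuli in $\bigcap_{i\in I}W_i$ then contains the list of a block.

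Divide the indices $1,\dots,\lfloor n/2\rfloor$ into consecutive runs of length $k$, with possibly a shorter last run. For a full run $I$ with last index $j$, remove lists of blocks from $W_j$ until fewer than $K$ stimuli remain. Since $|W_i\setminus W_j|\le2k$ for $i\in I$, at most $K+2k$ members of each $W_i$ are left over. For an index in the shorter run, $|W_i|\le2k$, and we treat all of $W_i$ as left over.

For every $i$, put the leftover stimuli on one additional comb, which is planar. There are at most $n^2/(4k^2)$ blocks, because each uses $k^2$ of the $\sum_i|W_i|\le n^2/4$ attachments.

**Gluing.** The disjoint union of the blocks and additional combs can be drawn on the connected sum of their surfaces. Identifying two nodes costs at most one handle: draw a link between them over a new handle, and contract it. The number of identifications is at most the total number of copies of stimuli in the pieces. Therefore, uniformly in $D$,
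$$G_{\rm set}(D)\le\frac{n^2}{4k^2}\left(\frac{(k-2)^2}{4}+3k\right)+\frac n2(K+2k+2)\le\left(\frac1{16}+\frac3{4k}\right)n^2+O_k(n).$$
Letting $n\to\infty$ and then $k\to\infty$ completes the proof. ∎

## Appendix B: Ties and Numerical Distances

Any dis-similarity, with or without ties, becomes a metric when its nonzero values are mapped monotonically into $[1,2]$. The following therefore covers both settings.

**Proposition 8 (exact realization).** *Every metric on $n$ points is realized by a network with at most $\frac3{10}n^2+O(n)$ loops.*

*Proof.* We first show that any five points contain a pair $\{u,v\}$ satisfying (2.5) for all $x,y$ among the other three. Suppose not. Then each of the ten pairs belongs to a pairing of some quadruple whose sum is strictly the largest of that quadruple's three pairings.

There are five quadruples, and each has at most one such pairing. So each has exactly one, and these five pairings use every pair once. Their sums therefore add up to the total $\Sigma$ of the ten distances. But each sum exceeds a third of the total for its quadruple, and the five quadruple totals add up to $3\Sigma$. This gives $\Sigma>\Sigma$, a contradiction.

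Thus all ten pairs are made exact by two safe combs, one on the five points and one on the three points other than $u$ and $v$. Together they contribute $4+2=6$ to the sum in (2.3).

Choose $\nu\equiv1\pmod{20}$ with $n\le\nu<n+20$. Extend the metric to $\nu$ points, placing each new point at distance $\max d$ from all others. By Hanani's theorem [13], the pairs of a $\nu$-set with $\nu\equiv1\pmod{20}$ can be partitioned among $\nu(\nu-1)/20$ subsets of size five. Lemma 1 then gives a network with at most $6\nu(\nu-1)/20$ loops. Regard the added points as latent.

If some triangle inequalities are equalities, the combs may have links of length zero. Both lemmas remain valid in that case. Contracting these links at the end merges no two stimuli and adds no loops. ∎
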